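\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}_{s,2,\infty}(R)}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the minimax rates of goodness-of-fit testing\\
under non-interactive local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lam-Weil, Laurent and Loubes determined the minimax separation rates for
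goodness-of-fit testing under non-interactive local differential privacy,
over Besov balls and for multinomials. We give a short proof of their
theorem. The lower bound uses no prior distribution. Given a test, we
minimize its power function, less a quadratic term, over a cube of
densities. The second-order condition at the minimum forces many
coordinates to the boundary, so the minimizer is a distant alternative that
the test fails to detect. This one argument covers both the private and the
non-private regime, loses no logarithmic factor, and gives the correct
dependence on the privacy parameter $\alpha$ for every $\alpha>0$.
\end{abstract}

\noindent\textbf{Keywords:} local differential privacy; goodness-of-fit
testing; minimax separation rates; power function; Fisher information.

\section{Introduction}

Under local differential privacy, each individual randomizes their own record
before anyone else sees it. This protection has a statistical cost, which
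can be measured by comparing minimax rates with and without the constraint
\cite{DJW}. We consider the problem of deciding whether $n$ observations on
$[0,1]$ have a prescribed density $f_0$.

Without privacy, alternatives of smoothness $s$ can be detected down to an
$\mathbb L_2$-distance of order $n^{-2s/(4s+1)}$, and no further
\cite{Ingster,FL}. The multinomial analogue is in \cite{Paninski}.
Lam-Weil, Laurent and Loubes \cite{LLL} showed that non-interactive privacy
at a bounded level $\alpha$ turns this rate into $(n\alpha^2)^{-2s/(4s+3)}$.
Their upper bound is a variance computation. The difficulty lies in the
lower bound, where the hard alternatives must depend on the privacy channel.

The proofs of this lower bound that we know follow a common plan. One bounds
the trace of an information matrix attached to the channel, diagonalizes the
matrix, and draws a random perturbation of $f_0$ along its eigenvectors.
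The chi-squared divergence between the resulting mixture and the null is
controlled by an exponential moment. Since the eigenvectors are arbitrary,
a concentration argument is then needed to show that most of the
perturbations are admissible densities, and this is where logarithmic
factors tend to appear. In \cite{LLL}, the non-private part of the rate is
finally imported from the classical theory. For multinomials the plan goes
back to Acharya, Canonne and Tyagi \cite{ACT}, whose version, keeping only
the least informative eigenvectors, is the simplest we know; see also
\cite{BB}. For densities it is developed in \cite{LLL,BRS,DBB}, and used
again in the recent papers \cite{MKK,KR}.

We keep the trace bound and replace all the other steps by the second
derivative test and one second moment. Our contributions are as follows.
\begin{itemize}
\item We prove the lower bound without a prior, a choice of eigenvectors,
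a divergence or a concentration inequality. The argument takes about a page
(Sections~\ref{app:curv} and~\ref{app:cube}) and never leaves a fixed cube of
densities.
\item The same argument yields the non-private term of the rate, so no
earlier lower bound is quoted.
\item The logarithmic condition on the sample size in \cite{LLL} disappears.
So does the gap between their two bounds for large $\alpha$, once the Laplace
mechanism is replaced by unary encoding.
\end{itemize}

Several ingredients are borrowed. The cube is the usual one of
\cite{Ingster,Paninski}. Trace bounds under local privacy appear in
\cite{ACT,LLL}, and for the Fisher information at all privacy levels in
\cite{BCO}. Showing that a point of a cube can be moved as long as many of
its coordinates are free is the partial colouring method of discrepancy
theory \cite{BF,LM}; see \cite{PV,EJ} for versions based on the Hessian of a
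potential. The upper bound follows \cite{FL,LLL}, and we only shorten the
computation. For multinomials in total variation distance, large values of
$\alpha$ were already treated in \cite{CL}. What we believe to be new is the
use of the power function of the test as the potential, together with the
bound on its curvature in Lemma~\ref{lem:curv}.

Section~\ref{sec:setting} gives the setting and the results,
Section~\ref{sec:lower} the lower bound and Section~\ref{sec:upper} the test.
Section~\ref{sec:disc} is a brief discussion, and the Appendix contains the
remaining proofs. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for
the Frobenius norm and $\preceq$ for the positive semidefinite order. The
positive constants $c(\cdot)$ and $C(\cdot)$ depend only on the listed
quantities and may change between occurrences.

\section{Setting}\label{sec:setting}

\subsection{Local differential privacy}

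Let $n\ge2$ and $\alpha>0$. The variables $X_1,\dots,X_n$ are i.i.d.\ with
density $f\in\mathbb L_2([0,1])$. A non-interactive $\alpha$-private channel is
a family $Q=(Q_1,\dots,Q_n)$ of Markov kernels from $[0,1]$ to arbitrary
measurable spaces such that
\begin{equation}\label{eq:ldp}
Q_i(A\mid x)\le e^{\alpha}\,Q_i(A\mid x')\qquad\text{for all }i,\ A,\ x,\ x'.
\end{equation}
We observe independent variables $Z_1,\dots,Z_n$, where $Z_i$ has law
$\int Q_i(\cdot\mid x)f(x)\,dx$, and we denote their joint law by $\Po_f$. Put
\[
w=(e^\alpha-1)(1-e^{-\alpha})=4\sinh^2(\alpha/2),\qquad
z_\alpha=2\sinh(2\alpha),\qquad\text{so that}\qquad
\alpha^2\le w\le z_\alpha^2 .
\]

\subsection{Discrete and continuous distributions}

Fix a density $f_0\in\mathbb L_2([0,1])$. For $d\ge1$, consider the cells
$I_a=[(a-1)/d,a/d)$, $1\le a\le d$, and let $p,p^0\in\R^d$ be the vectors of
cell probabilities under $f$ and $f_0$. We use two classes of alternatives.
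\begin{enumerate}
\item The class $\mathcal D_d$ consists of the densities that are constant on
each cell. It represents the multinomial model with $d$ categories. If
$f,f_0\in\mathcal D_d$, then $\|f-f_0\|_2^2=d\,|p-p^0|^2$.
\item Let $(\psi_{j,k})_{j\ge0,\,1\le k\le 2^j}$ be the orthonormal Haar
wavelets, and let $s,R>0$. The class $\B$ consists of the densities
$f\in\mathbb L_2([0,1])$ such that
$\sum_k\langle f-f_0,\psi_{j,k}\rangle^2\le R^22^{-2js}$ for all $j\ge0$.
For such $f$ and $d\in\{1,2,4,\dots\}$, Parseval's identity gives
\begin{equation}\label{eq:bias}
\|f-f_0\|_2^2\le d\,|p-p^0|^2+\frac{R^2d^{-2s}}{1-4^{-s}} .
\end{equation}
\end{enumerate}

\subsection{Separation rates}

Fix $\gamma,\beta\in(0,1)$ with $\delta:=1-\gamma-\beta>0$. A test
$\Delta=\Delta(Z_1,\dots,Z_n)\in\{0,1\}$ has level $\gamma$ if
$\Po_{f_0}(\Delta=1)\le\gamma$. Its separation rate over a class $\mathcal C$ is
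\[
\inf\bigl\{\rho>0:\ \Po_f(\Delta=0)\le\beta\ \text{ for all }f\in\mathcal C
\text{ with }\|f-f_0\|_2>\rho\bigr\}.
\]
The minimax separation rate $\rho_n^*(\mathcal C,f_0)$ is the infimum of this
quantity over all channels satisfying \eqref{eq:ldp} and all tests of level
$\gamma$.

\subsection{Overview of the results}

For $u,x>0$, define
\[
r(u)=(nu)^{-2s/(4s+3)}\vee n^{-2s/(4s+1)},\qquad
\tau(x,u)=\frac{x^{3/4}}{\sqrt{n\,(u\wedge x)}}
=\frac{x^{3/4}}{\sqrt{nu}}\vee\frac{x^{1/4}}{\sqrt n}.
\]
Both are nonincreasing in $u$. Moreover $\tau$ is increasing in $x$, and
$\tau(2x,u)\le2\tau(x,u)$. The two rates are linked by
\begin{equation}\label{eq:balance}
\tau(d_u,u)=d_u^{-s}=r(u),\qquad\text{where}\quad
d_u=(nu)^{2/(4s+3)}\wedge n^{2/(4s+1)} .
\end{equation}
Indeed, $x^{2s}\tau(x,u)^2$ is the larger of $x^{2s+3/2}/(nu)$ and
$x^{2s+1/2}/n$, so it equals $1$ at $x=d_u$.

\begin{theorem}[Continuous case]\label{th:cont}
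For all $\alpha,s,R>0$ and every density $f_0\in\mathbb L_2([0,1])$,
\begin{align*}
\rho_n^*(\B,\un_{[0,1]})&\ge c(R,\gamma,\beta)\,\bigl(r(w)\wedge1\bigr),\\
\rho_n^*(\B,f_0)&\le C(s,R,\|f_0\|_2,\gamma,\beta)\,\bigl(r(w)\wedge1\bigr).
\end{align*}
\end{theorem}

\begin{theorem}[Discrete case]\label{th:disc}
For all $\alpha>0$ and $d\ge2$,
\[
c(\gamma,\beta)\Bigl[\bigl(\tau(d,w)\wedge1\bigr)\vee\frac{\sqrt d}{n}\Bigr]
\le\rho_n^*(\mathcal D_d,\un_{[0,1]})\le
C(\gamma,\beta)\Bigl[\tau(d,w)\vee\frac{\sqrt d}{n}\Bigr].
\]
\end{theorem}

\paragraph{Comments.}
\begin{enumerate}
\item If $\alpha\ge n^{-1/2}$, then
$r(z_\alpha^2)\le r(w)\le r(\alpha^2)\le1$. Theorem~\ref{th:cont} then gives
\[
c\,\bigl[(nz_\alpha^2)^{-\frac{2s}{4s+3}}\vee n^{-\frac{2s}{4s+1}}\bigr]
\le\rho_n^*(\B,\un_{[0,1]})\le
C\,\bigl[(n\alpha^2)^{-\frac{2s}{4s+3}}\vee n^{-\frac{2s}{4s+1}}\bigr].
\]
This is the main result of \cite[Section~2.4]{LLL}, where it is also assumed
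that $nz_\alpha^2\ge(\log n)^{1+3/(4s)}$ and $2\gamma+\beta<1$.

\item The discrete result of \cite[Section~2.4]{LLL} reads
$c\,\tau(d,z_\alpha^2)\le\rho_n^*\le C\,\tau(d,\alpha^2)$, under the conditions
$n\ge(\alpha^2\wedge d)/\sqrt d$ and $nz_\alpha^2\ge d^{3/2}\log d$. It follows
from Theorem~\ref{th:disc}. The first condition says that
$\sqrt d/n\le\tau(d,\alpha^2)$, which gives the upper bound. The second yields
$d^{3/4}(nz_\alpha^2)^{-1/2}\le\tau(d,w)\wedge(\log2)^{-1/2}$. Finally, the term
$y=d^{1/4}n^{-1/2}$ satisfies $y\le(\tau(d,w)\wedge1)\vee y^2$, and
$y^2=\sqrt d/n$.
\end{enumerate}

\section{Lower bound}\label{sec:lower}

In this section $f_0=\un_{[0,1]}$. For $d\ge2$ and $L=\lfloor d/2\rfloor$, set
\[
f_\theta=1+\sum_{k=1}^L\theta_k\bigl(\un_{I_{2k-1}}-\un_{I_{2k}}\bigr),
\qquad\theta\in[-\tfrac12,\tfrac12]^L .
\]
Each $f_\theta$ belongs to $\mathcal D_d$, is at least $1/2$, and satisfies
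$\|f_\theta-f_0\|_2^2=2|\theta|^2/d$. Both theorems rest on the following
statement.

\begin{proposition}\label{prop:cube}
Let $0<\varepsilon\le\frac{\sqrt\delta}{8}\,(\tau(d,w)\wedge1)$. For every channel
satisfying \eqref{eq:ldp} and every test $\Delta$ of level $\gamma$, there is
$\theta\in[-\varepsilon,\varepsilon]^L$ such that
\[
\varepsilon/2<\|f_\theta-f_0\|_2\le\varepsilon
\qquad\text{and}\qquad\Po_{f_\theta}(\Delta=0)>\beta .
\]
\end{proposition}

The proof uses one lemma, in which the $S_i$ will be the score vectors of the
observations and $H$ the Hessian of the power function.

\begin{lemma}\label{lem:curv}
Let $S_1,\dots,S_n$ be independent, centred and bounded random vectors in
$\R^m$, $m\ge1$. Let $\Delta$ be any $[0,1]$-valued random variable on the same
probability space. Then the smallest eigenvalue $\lambda$ of
$H=\E\bigl[\Delta\sum_{i\ne l}S_iS_l^\top\bigr]$ satisfies
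\[
\lambda\le m^{-3/2}\sum_{i=1}^n\E|S_i|^2 .
\]
\end{lemma}

\paragraph{Sketch of proof of the proposition.}
Minimize $\Po_{f_\theta}(\Delta=1)-\kappa|\theta|^2$ over the cube, with $\kappa$
small enough that the test still has low power at the minimizer. On the $m$
coordinates of the minimizer that are not equal to $\pm\varepsilon$, the
Hessian of the power is at least $2\kappa\,\Id$. Privacy makes the scores
small, so Lemma~\ref{lem:curv} forces $m$ to be small. The other coordinates
put the minimizer far from the null.

\begin{remark}
Since $\theta$ is bounded coordinatewise, the result transfers to H\"older
densities and to the $\mathbb L_1$-distance. Let $d=2L$ and
$g_k(x)=\sin(2\pi Lx)\un_{I_{2k-1}\cup I_{2k}}(x)$. Redraw each point of
$I_{2k-1}$, respectively $I_{2k}$, from the density $L(1+g_k)$, respectively
$L(1-g_k)$, on $I_{2k-1}\cup I_{2k}$. This turns $f_\theta$ into
$1+\sum_k\theta_kg_k$, and its composition with a private channel is private.
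Proposition~\ref{prop:cube} therefore provides an undetected density of this
form. For $s\le1$ this density is $s$-H\"older with constant
$2\pi\varepsilon L^s$, and its $\mathbb L_1$-distance to $f_0$ is
$\frac{2}{\pi L}\sum_k|\theta_k|\ge\frac{2|\theta|^2}{\pi L\varepsilon}
\ge\frac{\varepsilon}{2\pi}$. Choosing $L$ as in Section~\ref{app:lower} gives a
lower bound of order $r(w)\wedge1$. For the uniform null, this removes the
logarithmic factor from \cite[Theorem~3.5]{DBB}.
\end{remark}

\section{Definition of a test and privacy mechanism}\label{sec:upper}

\subsection{Privacy mechanism}

Let $\xi_i=(\un_{I_a}(X_i))_{1\le a\le d}$. We analyse two standard mechanisms
together, attaching a number $u$ to each.
\begin{itemize}
\item \emph{Laplace noise} ($u=\alpha^2$). Release $Z_i=\xi_i+(2/\alpha)W_i$, where
the coordinates of the $W_i$ are independent with density $e^{-|x|}/2$. Up to
scaling, this is the mechanism of \cite{BDKS,LLL}.
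\item \emph{Unary encoding} \cite{WBLJ} ($u=w$). Let $b=1/(e^\alpha+1)$. Given
$X_i$, draw independent Bernoulli variables $B_{i,a}$ with parameter $1/2$ if
$\xi_{i,a}=1$ and $b$ otherwise. Release $Z_{i,a}=(B_{i,a}-b)/(1/2-b)$.
\end{itemize}
The first is enough for the bounds of \cite{LLL}. The second serves only to
obtain the sharp rate for large $\alpha$.

\begin{lemma}\label{lem:mech}
Both mechanisms satisfy \eqref{eq:ldp}. Under $\Po_f$, the vector $Z_i$ has
mean $p$ and covariance matrix $\Sigma\preceq2\diag(p)+(8/u)\,\Id$.
\end{lemma}

\begin{proof}
Changing $X_i$ alters the laws of at most two coordinates. The likelihood
ratio is thus at most $(e^{\alpha/2})^2=e^\alpha$ in the first case, and at most
$\frac{1/2}{b}\cdot\frac{1-b}{1/2}=e^\alpha$ in the second. Given $X_i$, the
coordinates $Z_{i,a}$ are independent with means $\xi_{i,a}$. Their variances
are $8/\alpha^2$ in the first case and $\xi_{i,a}+4/w$ in the second. It remains
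to add $\Cov(\xi_i)=\diag(p)-pp^\top$.
\end{proof}

\subsection{Definition of the test and upper bound}

As in \cite{LLL}, let
\[
T=\frac1{n(n-1)}\sum_{i\ne l}\langle Z_i-p^0,Z_l-p^0\rangle,\qquad
\Delta=\un_{\{T>t_\gamma\}},
\]
where $t_\gamma$ is the smallest $t$ such that $\Po_{f_0}(T>t)\le\gamma$. This
test has level $\gamma$.

\begin{proposition}\label{prop:upper}
For either mechanism, any $d\ge1$ and any $f_0$, we have
$\Po_f(\Delta=0)\le\beta$ whenever
\[
|p-p^0|^2\ge C(\gamma,\beta)\Bigl(\frac{|p^0|}{n}+\frac{\sqrt d}{nu}
+\frac1{n^2}\Bigr).
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

A prior has to defeat all tests at once, which is why earlier proofs build it
from the spectrum of the channel. The definition of the minimax rate only
asks for one undetected alternative per test, and a minimization supplies it.
In our proof of the lower bound, privacy enters only through the score bound
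\eqref{eq:score}, and non-interactivity through the independence of the
scores. The elbow in the rate is the minimum $w\wedge d$ in \eqref{eq:score}.
As in \cite{LLL}, the lower bound concerns the uniform null. We have not
revisited their additional result on adaptation to an unknown $s$.

\appendix
\section{Proof of the results}

\subsection{Lower bound: proof of Lemma~\ref{lem:curv}}\label{app:curv}

We may assume that $\lambda>0$. Let $J_i=\E[S_iS_i^\top]$ and $J=\sum_iJ_i$. The
matrix $J$ is invertible: if $v^\top Jv=0$, then $v^\top S_i=0$ almost surely for
all $i$, so $v^\top Hv=0$ and $v=0$. Put
\[
U=\sum_{i\ne l}S_i^\top J^{-1}S_l,\qquad A_i=J^{-1/2}J_iJ^{-1/2}.
\]
The terms of $U$ are centred, and those indexed by distinct pairs $\{i,l\}$ are
uncorrelated. Since $\sum_iA_i=\Id$,
\[
\E U^2=2\sum_{i\ne l}\tr(A_iA_l)\le2\sum_{i,l}\tr(A_iA_l)=2m .
\]
Using $\tr(J)\tr(J^{-1})\ge m^2$, then $H\succeq\lambda\,\Id$, and then $\E U=0$,
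we obtain
\[
\frac{\lambda m^2}{\tr J}\le\lambda\tr(J^{-1})\le\tr(J^{-1}H)
=\E\bigl[(\Delta-\tfrac12)U\bigr]\le\tfrac12\sqrt{2m}\le\sqrt m .
\]
This is the claim, because $\tr J=\sum_i\E|S_i|^2$. \qed

\subsection{Lower bound: proof of Proposition~\ref{prop:cube}}\label{app:cube}

\paragraph{Choice of the alternative.}
The law of each $Z_i$ is affine in $\theta$, so the power
$\Phi(\theta)=\Po_{f_\theta}(\Delta=1)$ is a polynomial. Let
$\kappa=\delta/(d\varepsilon^2)$, and from now on let $\theta$ be a minimizer of
$\Phi-\kappa|\cdot|^2$ over $[-\varepsilon,\varepsilon]^L$. We have
$|\theta|^2\le d\varepsilon^2/2$, that is, $\|f_\theta-f_0\|_2\le\varepsilon$.
Comparison with the origin gives
\[
\Phi(\theta)\le\Phi(0)+\kappa|\theta|^2\le\gamma+\delta/2<1-\beta .
\]
Let $F=\{k:|\theta_k|<\varepsilon\}$ and let $m$ be its cardinality. It suffices
to show that $m\le d/6$. Indeed, as $L\ge d/3$, we then have
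$\|f_\theta-f_0\|_2^2\ge2(L-m)\varepsilon^2/d\ge\varepsilon^2/3$. We may assume
that $m\ge1$.

\paragraph{The scores.}
Let $p$ be the vector of cell probabilities of $f_\theta$, so that
$p_a\ge1/(2d)$. Under $f_\theta$, the law of $Z_i$ is $P_i=\sum_ap_aQ_{i,a}$, where
$Q_{i,a}$ is the average of $Q_i(\cdot\mid x)$ over $x\in I_a$. Let $q_{i,a}$ be
the density of $Q_{i,a}$ with respect to $P_i$, evaluated at $Z_i$, and set
\[
S_i=\frac1d\,\bigl(q_{i,2k-1}-q_{i,2k}\bigr)_{k\in F}.
\]
Under $\Po_{f_\theta}$ these vectors are independent and centred. Almost surely
$\sum_ap_aq_{i,a}=1$, and together with \eqref{eq:ldp} this gives
$e^{-\alpha}\le q_{i,a}\le e^\alpha\wedge2d$. A variable $V\in[v_-,v_+]$ with mean
$1$ has variance at most $(v_+-1)(1-v_-)$, as one sees by expanding
$\E[(v_+-V)(V-v_-)]\ge0$ (the Bhatia--Davis inequality). Applying this to
$a\mapsto q_{i,a}$ under $p$, we get almost surely
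\begin{equation}\label{eq:score}
|S_i|^2\le\frac2{d^2}\sum_{a=1}^d(q_{i,a}-1)^2
\le\frac4d\sum_{a=1}^dp_a(q_{i,a}-1)^2
\le\frac4d\,(w\wedge2d)\le\frac{8\,(w\wedge d)}{d}.
\end{equation}

\paragraph{The second derivative test.}
Extend $t\in\R^F$ by zero outside $F$. For small $t$, the point $\theta+t$ lies in
the cube, and the likelihood ratio of $Z_i$ under $f_{\theta+t}$ against
$f_\theta$ is exactly $1+\langle t,S_i\rangle$. Hence
\[
\Phi(\theta+t)=\E_{f_\theta}\Bigl[\Delta\prod_{i=1}^n
\bigl(1+\langle t,S_i\rangle\bigr)\Bigr],
\]
whose Hessian at $t=0$ is $H=\E_{f_\theta}[\Delta\sum_{i\ne l}S_iS_l^\top]$. The
minimality of $\theta$ implies $H\succeq2\kappa\,\Id$. By Lemma~\ref{lem:curv}
and \eqref{eq:score},
\[
\frac{2\delta}{d\varepsilon^2}\le\frac{8n\,(w\wedge d)}{d\,m^{3/2}},
\qquad\text{so that}\qquad
\Bigl(\frac md\Bigr)^{3/2}\le\frac{4\varepsilon^2}{\delta\,\tau(d,w)^2}
\le\frac1{16}.
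\]
Since $6^{3/2}<16$, we conclude that $m\le d/6$. \qed

\subsection{Lower bounds in Theorems~\ref{th:cont} and~\ref{th:disc}}
\label{app:lower}

\paragraph{Continuous case.}
Choose $L=2^j$, $j\ge0$, with $L\le d_w\vee1<2L$, and let $d=2L$. By
\eqref{eq:balance}, $\tau(d,w)\ge r(w)$ and $L^{-s}\ge r(w)\wedge1$. We can
therefore apply Proposition~\ref{prop:cube} with
$\varepsilon=(R\wedge\frac{\sqrt\delta}8)(r(w)\wedge1)$. The function
$f_\theta-f_0$ is a combination of Haar wavelets of level $j$, and its norm is at
most $\varepsilon\le R2^{-js}$. Thus $f_\theta\in\B$, and
$\rho_n^*\ge\varepsilon/2$.

\paragraph{Discrete case.}
Proposition~\ref{prop:cube} gives
$\rho_n^*\ge\frac{\sqrt\delta}{16}(\tau(d,w)\wedge1)$. For the remaining term,
take $\eta=\delta/(2n)$ and $f=1-\eta+\eta d\,\un_{I_1}\in\mathcal D_d$. Since
$f\ge(1-\eta)f_0$, every test of level $\gamma$ satisfies
$\Po_f(\Delta=0)\ge(1-\eta)^n(1-\gamma)\ge1-\gamma-\delta/2>\beta$. Hence
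$\rho_n^*\ge\|f-f_0\|_2=\delta\sqrt{d-1}/(2n)$. \qed

\subsection{Upper bound: proof of Proposition~\ref{prop:upper}}

Write $\mu=p-p^0$ and $Y_i=Z_i-p$, so that
\[
T=|\mu|^2+\frac2n\sum_i\langle\mu,Y_i\rangle
+\frac2{n(n-1)}\sum_{i<l}\langle Y_i,Y_l\rangle .
\]
All the random summands are centred and uncorrelated. By Lemma~\ref{lem:mech},
$\|\Sigma\|_F/n$ is at most $v:=(2|p|+8\sqrt d/u)/n$. Therefore
\[
\Var_f(T)=\frac{4\mu^\top\Sigma\mu}{n}+\frac{2\|\Sigma\|_F^2}{n(n-1)}
\le4v|\mu|^2+4v^2 .
\]
Let $v_0$ be the value of $v$ at $p=p^0$. Chebyshev's inequality under $f_0$
gives $t_\gamma\le2v_0/\sqrt\gamma$. Let $K=(4/\sqrt\gamma)\vee(32/\beta)$. For a
suitable $C(\gamma,\beta)$, the hypothesis implies $|\mu|^2\ge2Kv_0$ and
$|\mu|\ge4K/n$. Then $t_\gamma\le|\mu|^2/2$ and
$v\le v_0+2|\mu|/n\le|\mu|^2/K$. Chebyshev's inequality under $f$ now yields
\[
\Po_f(T\le t_\gamma)\le\frac{4\Var_f(T)}{|\mu|^4}
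\le\frac{16}K+\frac{16}{K^2}\le\beta ,
\]
as required. \qed

\subsection{Upper bounds in Theorems~\ref{th:cont} and~\ref{th:disc}}

By the Cauchy--Schwarz inequality, $\sqrt d\,|p^0|\le\|f_0\|_2$ and
$\|f_0\|_2\ge1$. So Proposition~\ref{prop:upper} applies as soon as
\begin{equation}\label{eq:suff}
d\,|p-p^0|^2\ge C(\gamma,\beta)\bigl(\|f_0\|_2\,\tau(d,u)^2+d/n^2\bigr).
\end{equation}
With $u=w$ and $f_0=\un_{[0,1]}$, this is the upper bound of
Theorem~\ref{th:disc}.

In the continuous case, suppose first that $nu\ge1$, so that $d_u\ge1$ and
$r(u)\le1$. Let $d$ be the power of two with $d_u\le d<2d_u$. By
\eqref{eq:balance}, $d^{-s}\le r(u)$ and $\tau(d,u)\le2r(u)$. Also $d\le2n^2$, so
$d/n^2\le\sqrt{2d}/n\le\sqrt2\,\tau(d,u)^2$. By \eqref{eq:bias}, condition
\eqref{eq:suff} holds for every $f\in\B$ such that
\[
\|f-f_0\|_2\ge C(s,R,\|f_0\|_2,\gamma,\beta)\,r(u).
\]
For $u=\alpha^2$, this is the guarantee of \cite{LLL} for the Laplace mechanism.
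For $u=w$, it proves the upper bound of Theorem~\ref{th:cont} when $nw\ge1$.
If $nw<1$, then $r(w)\wedge1=1$, and \eqref{eq:bias} with $d=1$ shows that
$\rho_n^*\le R(1-4^{-s})^{-1/2}$. \qed

\end{document}
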